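# Dominating the Minimum $p$-Value Test: the Harmonic Mean versus the Cauchy Combination

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed combination tests often replace Tippett's minimum $p$-value test (MINP). Long, Li, Zhang and Li (2023) stated that the Cauchy combination test (CCT) is asymptotically no less powerful than the MINP. We ask which combination test has such a guarantee at a fixed level $\alpha$, and show the following. (i) For independent $p$-values whose alternative laws are mixtures of Beta$(a,1)$ laws with $0<a\le1$, the exactly calibrated harmonic mean test is strictly more powerful than the MINP, at every level and for every number $m\ge2$ of tests. The MINP is therefore inadmissible in this model. (ii) For two-sided Gaussian tests whose correlations are bounded away from $\pm1$ and are $o(1/\log^2k)$ at lag $k$, the Landau-calibrated harmonic mean test is at least as powerful as the MINP as $m\to\infty$, uniformly over all mean vectors. (iii) In the same Gaussian model, the equally weighted CCT lacks this property at every level. Its largest asymptotic power loss is equivalent to $\alpha/\{e\log(1/\alpha)\log\log(1/\alpha)\}$ as $\alpha\to0$.

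## 1 Introduction

Suppose that $m$ $p$-values $p_1,\dots,p_m$ are to be combined into one test of the global null hypothesis. When few signals are expected, the benchmark is the MINP (Tippett, 1931). Two popular alternatives are the harmonic mean test, based on $\sum_i1/p_i$ (Good, 1958; Wilson, 2019), and the CCT, based on $\sum_i\cot(\pi p_i)$ (Liu and Xie, 2020). Both let several small $p$-values reinforce each other. At equal size, however, they need stronger evidence than the MINP from a lone small $p$-value. It is thus unclear whether one can switch to them without losing power somewhere.

Most existing comparisons are too coarse to decide this. Liu and Xie (2020) and Fang et al. (2023) proved consistency against sparse alternatives. Ota (2026) showed, under weak equicorrelation, that the CCT has the same detection boundary as the MINP. Li and Fithian (2020) showed that the boundary of the MINP is optimal for a large class of signal distributions. Kock and Preinerstorfer (2023) constructed tests that are consistent whenever the MINP is. For fixed $m$ and $\alpha\to0$, Gui et al. (2025) proved that heavy-tailed tests are equivalent to Bonferroni's test when the statistics are pairwise normal and not perfectly correlated. Chakraborty et al. (2025) compared the three tests by simulation. In the opposite direction, the MINP is admissible for normal means (Birnbaum, 1954; Marden, 1985).

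The closest work is Long et al. (2023). Their Theorem 5 asserts that $\beta_{\rm CCT}\ge\beta_{\rm MINP}+o(1)$ at a fixed level for weakly dependent Gaussian statistics, where $\beta$ denotes power. Their setting has $m^\nu$ nonzero means and $m^\kappa$ zero means, with $\nu,\kappa<1$. These requirements are incompatible for large $m$, and the proof uses $\kappa<1$ to discard the null coordinates. So the comparison for sparse alternatives remains to be settled.

In this work, we show that the asserted inequality fails for the CCT, and we determine the size of the failure. We also show that it is true for the harmonic mean test, with no restriction on the mean vector. For independent beta alternatives it even holds exactly, for every $m$. The main idea is to combine a log-concavity inequality, which separates the effects of different signals, with a Neyman–Pearson comparison for a single signal.

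Section 2 states the results and Section 3 discusses their scope. The proofs are in the Supplementary Materials.

## 2 Main Results

### 2.1 Power comparison for fixed $m$

Let the $p$-values be independent, and uniform under the null hypothesis. The MINP of size $\alpha$ rejects when $\min_ip_i\le c$, where $(1-c)^m=1-\alpha$. For $r>0$, let $T_r=\sum_ip_i^{-r}$. The $T_r$ test rejects when $T_r$ exceeds its exact null $(1-\alpha)$-quantile. The harmonic mean test is the case $r=1$. We consider the following alternatives.

**(A1)** The $p_i$ are independent, and $p_i$ has density $\kappa_i(p^{-r})$ on $(0,1)$, where $\kappa_i:[0,\infty)\to[0,\infty)$ is concave.

**Theorem 1.** *Let $m\ge2$, $0<\alpha<1$ and $r>0$. Under (A1), the $T_r$ test is at least as powerful as the MINP. It is strictly more powerful if some $\kappa_i$ is strictly increasing.*

The Beta$(a,1)$ density $ap^{a-1}$ satisfies (A1) when $0\le1-a\le r$. Such densities and their mixtures are standard models for non-null $p$-values (Pounds and Morris, 2003; Heard and Rubin-Delanchy, 2018).

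**Corollary 1.** *Let $m\ge2$ and $0<\alpha<1$. Suppose that the $p_i$ are independent, and each has its own mixture of Beta$(a,1)$ laws with $0<a\le1$. Unless all the $p_i$ are uniform, the harmonic mean test is strictly more powerful than the MINP. In this model the MINP is inadmissible and the harmonic mean test is admissible.*

### 2.2 Limiting powers for divergent $m$

Now let $(Z_1,\dots,Z_m)^\top\sim N_m(\boldsymbol\mu,\boldsymbol R)$, where $\boldsymbol R=(\rho_{ij})$ is a correlation matrix. Let $p_i=2\bar\Phi(|Z_i|)$, where $\bar\Phi=1-\Phi$. The following assumption is implied by assumption (D3) of Long et al. (2023).

**(A2)** $|\rho_{ij}|\le\varrho_{|i-j|}$ for $i\ne j$, where $(\varrho_k)$ is a fixed nonincreasing sequence with $\varrho_1<1$ and $\varrho_k(\log k)^2\to0$.

Define
$$\mathrm{HM}=\frac1m\sum_{i=1}^m\frac1{p_i}-\log m,\qquad \mathrm{CCT}=\frac1m\sum_{i=1}^m\cot(\pi p_i).$$
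Let $\xi_1,\xi_2,\dots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and put
$$L=\lim_{M\to\infty}\Big(\sum_{\xi_k\le M}\xi_k^{-1}-\log M\Big).$$
This variable has a shifted Landau law. Its density is bounded, positive and continuous, and
$$Ee^{-sL}=\exp\{s\log s-(1-\gamma)s\},\qquad s>0, \tag{1}$$
where $\gamma$ is Euler's constant. Let $F$ be its distribution function, and set $t_\alpha=F^{-1}(1-\alpha)$ and $u_\alpha=-\log(1-\alpha)$. The three tests reject when
$$m\min_ip_i\le u_\alpha,\qquad \mathrm{HM}>t_\alpha,\qquad \mathrm{CCT}>\cot(\pi\alpha),$$
respectively. Their powers are denoted by $\beta_{\rm MINP}$, $\beta_{\rm HM}$ and $\beta_{\rm CCT}$.

The limiting alternatives are indexed by a number $\delta\ge0$ and a finite measure $\Pi$ on $[0,1)$ with $\int(1-a)^{-1}\Pi(da)<\infty$. Put $H(v)=\int v^a\,\Pi(da)$. Let $S=\delta+\sum_k1/\zeta_k$, where the $\zeta_k$ form a Poisson process on $[0,\infty)$ with mean function $H$. A point at zero gives $S=\infty$. Then
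$$Ee^{-sS}=\exp\Big\{-\delta s-\int\Gamma(1-a)s^a\,\Pi(da)\Big\}. \tag{2}$$
We take $S$ independent of $L$ and of a standard Cauchy variable $\mathcal C$.

**Theorem 2.** *Under (A2), every sequence of pairs $(\boldsymbol\mu,\boldsymbol R)$ with $m\to\infty$ has a subsequence along which one of the following holds.*

*(a) Both $\mathrm{HM}$ and $\mathrm{CCT}$ tend to $+\infty$ in probability.*

*(b) For some $(\delta,\Pi)$ as above and all $v>0$,*
$$P(m\min_ip_i>v)\to e^{-v-H(v)},\qquad \mathrm{HM}\Rightarrow L+S,\qquad \mathrm{CCT}\Rightarrow\mathcal C+S/\pi .$$

*If $\boldsymbol\mu=\boldsymbol0$, then (b) holds with $S=0$, so all three tests have asymptotic size $\alpha$.*

Infinitely divisible limits on a detection boundary go back to Ingster (1997). Here they are needed for arbitrary mean vectors and dependent statistics.

For $0<\nu<1$ and $\lambda>0$, let $\boldsymbol\mu(\nu,\lambda)$ have $n=\lfloor m^\nu\rfloor$ equal positive entries and zeros elsewhere. The common value is chosen so that $nP(p_i\le1/m)=\lambda$ for a signal coordinate $i$. It is asymptotic to $(1-\sqrt\nu)\sqrt{2\log m}$.

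**Corollary 2.** *Under (A2), along $\boldsymbol\mu(\nu,\lambda)$, conclusion (b) holds with $\delta=0$ and $H(v)=\lambda v^{\sqrt\nu}$.*

### 2.3 Power comparison between the harmonic mean test and the MINP

**Theorem 3.** *Fix $0<\alpha<1$. Uniformly over $\boldsymbol\mu\in\mathbb R^m$ and over $\boldsymbol R$ satisfying (A2),*
$$\beta_{\rm HM}\ge\beta_{\rm MINP}-o(1)\qquad\text{as }m\to\infty .$$
*Along every $\boldsymbol\mu(\nu,\lambda)$, we have $\lim\beta_{\rm HM}>\lim\beta_{\rm MINP}$.*

The proof also covers any score $1/p+h(p)$ with $h$ bounded and measurable, once $\int_0^1h$ is subtracted from the statistic. This includes the half-Cauchy score $(\pi/2)\cot(\pi p/2)$ of Liu et al. (2025) and the truncated score $\pi\max\{\cot(\pi p),0\}$.

### 2.4 Power comparison between the CCT and the MINP

The sensitivity of the CCT to $p$-values near one is well known (Chen, 2022). The next result shows that it reverses the comparison with the MINP, even for independent statistics.

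**Theorem 4.** *Assume (A2), and fix $\alpha,\nu\in(0,1)$. For all sufficiently large $\lambda$, along $\boldsymbol\mu(\nu,\lambda)$,*
$$\lim\beta_{\rm CCT}<\lim\beta_{\rm MINP}<\lim\beta_{\rm HM}.$$

The same conclusion holds for any other critical value that gives the MINP asymptotic size $\alpha$, since it must equal $\{u_\alpha+o(1)\}/m$. To measure the loss, define
$$\Delta(\alpha)=\limsup_{m\to\infty}\ \sup_{\boldsymbol\mu,\boldsymbol R}\,(\beta_{\rm MINP}-\beta_{\rm CCT}),$$
where the supremum is over $\boldsymbol\mu\in\mathbb R^m$ and $\boldsymbol R$ satisfying (A2).

**Theorem 5.** *We have $\Delta(\alpha)>0$ for every $\alpha\in(0,1)$, and*
$$\Delta(\alpha)\sim\frac{\alpha}{e\,\log(1/\alpha)\,\log\log(1/\alpha)}\qquad\text{as }\alpha\to0 .$$

Thus the inequality of Long et al. (2023) becomes correct after $\Delta(\alpha)$ is subtracted from its right side, and no smaller correction suffices.

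## 3 Discussion

In both models, replacing the MINP by the harmonic mean test costs no power: exactly for beta alternatives, and asymptotically for Gaussian ones. The CCT has no such guarantee, although its largest asymptotic loss is $o(\alpha)$.

The results have limits. They concern equal weights, and the harmonic mean test must use its exact or Landau critical value. We obtain no rate for the $o(1)$ term in Theorem 3. Assumption (A2) excludes models such as fixed equicorrelation, where the critical values above need not give size $\alpha$. Finally, we do not claim that the harmonic mean test dominates the CCT.

## Supplementary Materials: Technical Details

Throughout, $C$ denotes a constant that may change from line to line and does not depend on $m$, $\boldsymbol\mu$ or $\boldsymbol R$. We first give five lemmas.

**Lemma 1.** *Under (A1), the sum of any subset of the variables $p_i^{-r}$ has a log-concave distribution function.*

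*Proof.* The variable $p_i^{-r}$ has density $r^{-1}\kappa_i(x)x^{-1-1/r}$ on $(1,\infty)$. This is nonincreasing, because $\kappa_i(x)/x$ is. Hence its quantile function is convex. The sum is therefore distributed as $\psi(W)$, with $\psi$ convex and $W$ uniform on a cube. The set $\{(w,y):\psi(w)\le y\}$ is convex. Since marginals of log-concave functions are log-concave (Prékopa, 1973), so is $y\mapsto P\{\psi(W)\le y\}$. ∎

**Lemma 2.** *(i) $F$ is log-concave. (ii) If $F(t)=e^{-u}$, then $E\{\log(t-L)\mid L<t\}<-\log u$.*

*Proof.* (i) For independent uniform $p$-values, $\mathrm{HM}\Rightarrow L$ by the classical stable limit theorem. Apply Lemma 1 and pass to the limit.

(ii) Write $\varphi(s)=Ee^{-sL}$. The function $t\mapsto E\{\log(t-L);L<t\}$ has two-sided Laplace transform
$$\varphi(s)\int_0^\infty e^{-sy}\log y\,dy=-\varphi(s)(\gamma+\log s)/s .$$
The function $t\mapsto E(L;L<t)$ has transform $-\varphi'(s)/s$, which is the same by (1). Both functions are continuous, so
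$$E\{\log(t-L)\mid L<t\}=E(L\mid L<t).$$
Let $A$ be the event that no $\xi_k$ lies in $(0,u)$. Then $P(A)=F(t)$ and
$$E(L\mid A)=\lim_{M\to\infty}\Big(\int_u^M\frac{dv}v-\log M\Big)=-\log u .$$
Among events of probability $F(t)$, the event $\{L<t\}$ is the unique minimizer of the conditional mean of $L$. It differs from $A$, because $L$ is unbounded above on $A$. ∎

We now set up notation for the Gaussian model. Put $U_i=mp_i$ and $V_i=m(1-p_i)$. Define $z(v)$ by $2\bar\Phi\{z(v)\}=v/m$, and let $z=z(1)\sim\sqrt{2\log m}$. Set
$$q_i=P(U_i\le1),\qquad c_i=(z-|\mu_i|)_+,\qquad a_i=c_i/z,\qquad \Lambda_m(v)=\sum_iP(U_i\le v),$$
$$D_m(M)=\int_M^\infty\frac{\Lambda_m(v)-\min(v,m)}{v^2}\,dv,\qquad D_m=D_m(1),\qquad Q_m=\frac1m\sum_i\min(\mu_i^2,1).$$
The density of $p_i$ is $e^{-\mu_i^2/2}\cosh\{\mu_i\bar\Phi^{-1}(p/2)\}$, which is nonincreasing. Also, $P(U_i\le v)$ increases with $|\mu_i|$. In particular, $\Lambda_m(v)\ge\min(v,m)$ and $P(V_i\le v)\le v/m$. The normal hazard rate $\chi=\phi/\bar\Phi$ satisfies $x_+\le\chi(x)\le x_++1$.

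**Lemma 3.**

*(i) Uniformly in $\mu_i$, and for $v$ in compact subsets of $(0,\infty)$, $P(U_i\le v)=q_iv^{a_i}\{1+o(1)\}$.*

*(ii) If $|\mu_i|\ge bz$ with $0<b<1$, then $P(U_i\le v)\le C_b\,q_iv^{1-b/2}$ for all $v\ge1$.*

*(iii) $\Lambda_m(1)-1-\log\Lambda_m(1)\le D_m$, and $Q_m\le CD_m/(\log m)^2$ for large $m$.*

*Proof.* Write $\mu=|\mu_i|$. Then $P(U_i\le v)=\bar\Phi\{z(v)-\mu\}+\bar\Phi\{z(v)+\mu\}$ and $\log v=\int_{z(v)}^z\chi$.

(i) We have $z-z(v)=\{\log v+o(1)\}/z$. Hence
$$\log\frac{\bar\Phi\{z(v)-\mu\}}{\bar\Phi(z-\mu)}=\int_{z(v)}^z\chi(x-\mu)\,dx=a_i\log v+o(1).$$
If $\mu<z^{-1/2}$, the second tail obeys the same estimate. Otherwise it is negligible, since $\bar\Phi(x+\mu)\le e^{-2\mu x}\bar\Phi(x-\mu)$.

(ii) For $0\le x\le z$,
$$\chi(x-\mu)\le(1-b)x+1\le(1-b/2)\chi(x)+1\{x<2/b\}.$$
Integrate over $[z(v),z]$ for $v\le m$, and bound the second tail by the first. The case $v>m$ follows from $v=m$.

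(iii) For the first claim, use $\Lambda_m(v)\ge\Lambda_m(1)$ on $[1,\Lambda_m(1)]$. For the second, monotonicity in $\mu$ lets us assume $\mu\le1$. For $1\le v\le\sqrt m$, monotonicity of the density gives
$$P(U_i\le v)\ge\frac vm\Big(1-\frac{\mu^2}2\Big)\Big(1+\frac{\mu^2z(v)^2}2\Big)\ge\frac vm\Big(1+\frac{\mu^2\log m}C\Big).$$
Subtract $v/m$, integrate against $v^{-2}dv$, and sum over $i$. ∎

For $M\ge1$, let $W_M=\sum_i\min(U_i^{-1},M^{-1})$ and $W'_M=\sum_i\min(V_i^{-1},M^{-1})$. Put $\eta=(1-\varrho_1)/(1+\varrho_1)$ and $\varepsilon_K=4\eta^{-2}\sup_{k\ge K}\varrho_k(\log k)^2$. By (A2), $\varepsilon_K\to0$.

**Lemma 4.** *Assume (A2). Fix $M\ge1$, and fix $K\ge3$ with $\varepsilon_K\le1$. With $C$ independent of $M$ and $K$, the following hold for large $m$:*
$$EW_M=1+\log(m/M)+D_m(M),\qquad 0\le1+\log(m/M)-EW'_M\le CQ_m\log m,$$
$$\operatorname{Var}W_M\le CKM^{-\eta/2}(1+D_m)+C\varepsilon_K(1+D_m)^2,\qquad \operatorname{Var}W'_M\le2/M+C\varepsilon_K+o(1).$$

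*Proof.* The first identity follows from $\min(U^{-1},M^{-1})=\int_M^\infty1\{U\le v\}v^{-2}dv$. The bounds on $EW'_M$ follow from $P(V_i\le v)\le v/m$ and the fact that the density of $p_i$ is at least $e^{-\mu_i^2/2}$.

Write $W_M=\sum_if(Z_i)$, where $0\le f\le1/M$. For standard normal $X$, let $w(\mu)=Ef(\mu+X)$. Put
$$w_i=w(\mu_i),\qquad w_0=w(0)\le(1+\log m)/m,\qquad d_i=w_i-w_0\ge0,\qquad \ell_i=1+\log(1/w_i).$$
Then $\sum_id_i\le D_m$. Splitting the indices according to whether $w_i\le2w_0$ or $w_i<2d_i$ gives
$$\sum_iw_i^{1+\eta/2}\le o(1)+2M^{-\eta/2}D_m,\qquad \sum_i\frac{w_i}{\ell_i}\le C+2D_m. \tag{3}$$
The individual variances sum to at most $\int_M^\infty2\Lambda_m(v)v^{-3}dv\le2(1+D_m)/M$.

Let $b_{ik}$ be the orthonormal Hermite coefficients of $f(\mu_i+X)$. The covariance of terms $i$ and $j$ is $\sum_{k\ge1}\rho_{ij}^kb_{ik}b_{jk}$. Hypercontractivity (Nelson, 1973) gives, for $0\le\sigma\le1$,
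$$\sum_k\sigma^kb_{ik}^2\le\|f(\mu_i+X)\|_{1+\sigma}^2\le w_i^{2/(1+\sigma)}. \tag{4}$$
Label each pair so that $w_j\le w_i$. Call it near if $|i-j|\le Kw_j^{-\eta/2}$, and far otherwise.

For a near pair, (4) with $\sigma=\varrho_1$ bounds the covariance by
$$(w_iw_j)^{1/(1+\varrho_1)}\le w_iw_j^\eta\le w_i\min(w_i^\eta,K^2|i-j|^{-2}).$$
The near pairs therefore contribute at most $CK\sum_iw_i^{1+\eta/2}$.

For a far pair, $|\rho_{ij}|\le\varepsilon_K/\ell_j^2$. Apply (4) with $\sigma=1/\ell_j$ to the terms $k\ge2$. The covariance is then at most
$$|\rho_{ij}b_{i1}b_{j1}|+C\rho_{ij}^2\ell_j^2w_iw_j. \tag{5}$$
Here $b_{i1}=w'(\mu_i)$. We have $w''(s)=E\{f(s+X)(X^2-1)\}$. Splitting this expectation at $X^2=4\ell_i$, and using $w(s)\le w_i$, gives $|w''(s)|\le B:=Cw_i\ell_i$ for $|s|\le|\mu_i|$. Since $w'(0)=0$ and $w'\ge0$ on $[0,\infty)$, it follows that $d_i\ge b_{i1}^2/(2B)$. Thus $b_{i1}^2\le Cw_i\ell_id_i$. As $\ell_j\ge\ell_i$, the sum of (5) over far pairs is at most
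$$C\varepsilon_K\Big\{\Big(\sum_i\sqrt{w_id_i/\ell_i}\Big)^2+\Big(\sum_iw_i/\ell_i\Big)^2\Big\}\le C\varepsilon_K(1+D_m)^2,$$
by (3) and the Cauchy–Schwarz inequality.

For $W'_M$, every summand has mean at most $w_0$, so we repeat the argument with $w_0$ in place of each $w_i$. The individual variances sum to at most $2/M$. Near pairs contribute $CKmw_0^{1+\eta/2}=o(1)$. As a function of $Z_i$, the summand minus $1/m$ is nonnegative and has Lebesgue integral at most $C(\log m)/m$. Hence $|b_{i1}|\le C(\log m)/m$, and (5) sums to at most $C\varepsilon_K$. ∎

**Lemma 5.** *Let $\delta=0$, $u>0$, $\lambda=H(u)$ and $\theta=\int au^a\,\Pi(da)$. With $k(\theta)=e^{-\gamma\theta}/\Gamma(1+\theta)$,*
$$P(uS\le x)\le e^{-\lambda}k(\theta)x^\theta,\qquad x>0 .$$

*Proof.* The jump measure $N$ of $uS$ has $N(1,\infty]=\lambda$. Its density is $y^{-1}\int a(u/y)^a\,\Pi(da)$, which is at least $\theta/y$ on $(0,1]$ and at most $\theta/y$ on $(1,\infty)$.

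Put $X=\max(x,1)$. Lower the density to $\theta/y$ on $(0,1]$, which can only increase the probability in question. The event requires that no jump exceed $X$, and this has probability $e^{-N(X,\infty]}$. Now add independent jumps to raise the density to $\theta/y$ on $(1,X]$. No jump is added with probability $X^{-\theta}e^{N(1,X]}$.

The sum of a Poisson process of intensity $\theta/y$ on $(0,X]$ is at most $x$ with probability $k(\theta)(x/X)^\theta$. This is the generalized Dickman law (Arratia et al., 2003, Chapter 4). Therefore
$$P(uS\le x)\le e^{-N(X,\infty]}\,X^\theta e^{-N(1,X]}\,k(\theta)(x/X)^\theta=e^{-\lambda}k(\theta)x^\theta. \qquad∎$$

### Proof of Theorem 1

Let $t$ be the critical value. Let $B(I)=P(T_r\le t)$ when $p_i$ has its alternative law for $i\in I$ and is uniform otherwise. These probabilities are positive, and $B(\emptyset)=(1-c)^m$. Each $\kappa_i$ is nondecreasing, being concave and nonnegative on $[0,\infty)$.

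*Step 1. Reduction to one signal.* Take distinct $i,j\notin I$. Let $K$ be the distribution function of $\sum_{l\ne i,j}p_l^{-r}$, and put $k(x,y)=K(t-x-y)$. By Lemma 1,
$$k(x,y)k(x',y')\le k(x,y')k(x',y)\qquad(x<x',\ y<y').$$
The composition formula for $2\times2$ determinants (Karlin, 1968) shows that $B(I\cup\{i,j\})B(I)-B(I\cup\{i\})B(I\cup\{j\})$ equals
$$\int_{x<x',\,y<y'}\{\kappa_i(x')-\kappa_i(x)\}\{\kappa_j(y')-\kappa_j(y)\}\{k(x,y)k(x',y')-k(x,y')k(x',y)\}.$$
Here each variable is integrated against the null law of $p^{-r}$. The integral is nonpositive, so $B(I\cup\{j\})/B(I)$ is nonincreasing in $I$. Consequently,
$$\frac{B(\{1,\dots,m\})}{B(\emptyset)}\le\prod_{j=1}^m\frac{B(\{j\})}{B(\emptyset)}. \tag{6}$$

*Step 2. One signal.* With $P_0$ denoting the null law, define
$$h(p)=P_0(T_r\le t\mid p_1=p)-(1-c)^{m-1}1\{p>c\}.$$
The tests have equal size, so $\int_0^1h=0$. The event $\{T_r\le t\}$ uniquely minimizes $E_0(T_r;A)$ among events $A$ of the same null probability. For $m\ge2$ it differs from the cube $\{\min_ip_i>c\}$. By symmetry, therefore,
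$$\int_0^1p^{-r}h(p)\,dp<0 .$$
The function $h$ is nonnegative on $(0,c)$ and nondecreasing on $(c,1)$. So there is $b\in(c,1]$ with $h\le0$ on $(c,b)$ and $h\ge0$ outside $[c,b]$.

Let $A_0+A_1x$ be the chord of $\kappa_j$ through $x=b^{-r}$ and $x=c^{-r}$. Then $A_1\ge0$. By concavity, $\{\kappa_j(p^{-r})-A_0-A_1p^{-r}\}h(p)\le0$ almost everywhere. Hence
$$B(\{j\})-(1-c)^{m-1}P(p_j>c)=\int_0^1\kappa_j(p^{-r})h(p)\,dp\le A_1\int_0^1p^{-r}h(p)\,dp\le0 .$$
The last inequality is strict if $\kappa_j$ is strictly increasing. Substituting in (6) gives $P(T_r\le t)\le\prod_jP(p_j>c)$, as required. ∎

### Proof of Corollary 1

A mixture with mixing law $G$ satisfies (A1) with $r=1$ and $\kappa(x)=\int ax^{1-a}G(da)$. This function is strictly increasing unless the mixture is uniform. Theorem 1 gives the strict domination.

For admissibility, let $\psi$ be the acceptance function of a level-$\alpha$ test that is everywhere at least as powerful as the harmonic mean test. Put $\psi_0=1\{T_1\le t\}$. Then $E_0(\psi p_i^{a-1})\le E_0(\psi_0p_i^{a-1})$ for all $i$ and all $a\in(0,1)$. Letting $a\downarrow0$ and summing over $i$ gives $E_0\{(\psi-\psi_0)(T_1-t)\}\le0$. The integrand is nonnegative, so $\psi=\psi_0$ almost everywhere. ∎

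### Proof of Theorem 2

The function $\pi\cot(\pi p)-1/p+1/(1-p)$ is bounded and has integral zero. Thus
$$\mathrm{HM}=\sum_iU_i^{-1}-\log m,\qquad \pi\,\mathrm{CCT}=\sum_iU_i^{-1}-\sum_iV_i^{-1}+\frac1m\sum_ih(p_i), \tag{7}$$
with $h$ bounded and $\int h=0$. Pass to a subsequence on which $D_m\to D\in[0,\infty]$. Five steps are needed.

*Step 1. The case $D=\infty$.* Lemma 4 with $M=1$ and arbitrarily large $K$ gives
$$\sum_iU_i^{-1}\ge W_1=\log m+D_m\{1+o_P(1)\},\qquad W'_1\le\log m+O_P(1).$$
Also, $\sum_i(V_i^{-1}-1)_+=O_P(1)$, because $P(V_i\le v)\le v/m$. So (a) holds.

From now on $D<\infty$. By Lemma 3(iii), $\sum_iq_i$ is bounded and $Q_m\log m\to0$.

*Step 2. Identification of $(\delta,\Pi)$.* Let $J=\{i:c_i<\sqrt z\}$ be the set of very strong signals. Pass to a further subsequence on which:

- the measure with mass $q_i$ at $a_i$, for $i\notin J$, converges weakly to a measure $\Pi_0$ on $[0,1]$;
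- $\sum_{i\in J}q_i\to q$;
- $P(U_i>1\text{ for all }i\in J)\to e^{-\lambda_0}$, with $\lambda_0\in[0,\infty]$.

Since $a_i\to0$ uniformly on $J$, Lemma 3(i) gives $\Lambda_m(v)\to q+\int v^a\Pi_0(da)$. This limit is at least $v$ for all $v$, so $\Pi_0\{1\}\ge1$. Fatou's lemma gives
$$\delta:=D-\int_1^\infty\Big\{q+\int v^a\Pi_0(da)-v\Big\}\frac{dv}{v^2}\ge0 .$$
It follows that $\Pi_0\{1\}=1$ and $\int_{[0,1)}(1-a)^{-1}\Pi_0(da)<\infty$. It also follows that
$$\lim_{M\to\infty}\lim_{m\to\infty}D_m(M)=\delta. \tag{8}$$
Let $\Pi$ be the restriction of $\Pi_0$ to $[0,1)$, plus a mass $\lambda_0$ at zero. If $\lambda_0=\infty$, the argument below gives $S=\infty$, which is case (a).

*Step 3. Small $p$-values.* Let $g:[0,\infty)\to[0,1]$ be nondecreasing, with $g(0+)=0$ and $g=1$ on $[M,\infty)$. Put $Y_m=\prod_ig(U_i)$. We claim that
$$EY_m\to y:=\exp\Big[-\int\{v+H(v)\}\,dg(v)\Big]. \tag{9}$$

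First replace $\boldsymbol R$ by the matrix $\boldsymbol R'$ that agrees with it on $J\times J$ and with the identity elsewhere. By Lemma 3(i), for each $\epsilon>0$, the probability that $\epsilon<U_i\le M$ for some $i\in J$ tends to zero. Hence the product over $J$ has mean tending to $e^{-\lambda_0}$. The other factors are independent, and $\max_{i\notin J}P(U_i\le M)\to0$. The mean of their product thus tends to $\exp\{-\iint v^a\Pi_0(da)\,dg(v)\}$. This proves (9) for $\boldsymbol R'$.

To return to $\boldsymbol R$, we use normal comparison, as in Berman (1964) and, for varying levels, Hüsler (1983). By approximation we may take $g$ smooth. Let $f(x)=g\{2m\bar\Phi(|x|)\}$. Differentiating $E\prod_if(Z_i)$ along the segment from $\boldsymbol R'$ to $\boldsymbol R$ gives
$$\sum\rho_{ij}\,E\Big\{f'(Z_i)f'(Z_j)\prod_{l\ne i,j}f(Z_l)\Big\},$$
summed over pairs not contained in $J$. We have $\int|f'|\le2$, and $(x-\mu_i)^2\ge c_i^2-C$ on the support of $f'$. So the change in $EY_m$ is at most
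$$C\sum|\rho_{ij}|\exp\Big\{-\frac{c_i^2+c_j^2}{2(1+|\rho_{ij}|)}\Big\}. \tag{10}$$
Label each pair so that $c_j\ge c_i$. Then $c_j\ge\sqrt z$. Note also that $e^{-c_i^2/2}\le C(1+c_i)q_i$.

If $|i-j|\le e^{\eta c_j^2/8}$, the term in (10) is at most
$$e^{-c_i^2/2-\eta c_j^2/2}\le Cq_ie^{-\eta c_j^2/4}\le Cq_i\min(e^{-\eta z/4},|i-j|^{-2}).$$
Otherwise (A2) gives $|\rho_{ij}|=o(c_j^{-4})$ uniformly, and the term is at most
$$C|\rho_{ij}|\,e^{|\rho_{ij}|c_j^2}\,c_j^2\,q_iq_j=o(1)\,q_iq_j .$$
Since $\sum_iq_i$ is bounded, (10) tends to zero. This proves (9). Taking $g$ to be an indicator gives the limit for the MINP.

*Step 4. $p$-values near one.* Suppose also that $g$ is continuous. Let $\psi:[0,\infty)\to[0,1]$ be measurable and vanish beyond $M$. We claim that
$$E\Big[Y_m\prod_i\{1-\psi(V_i)\}\Big]\to y\,e^{-\int\psi}. \tag{11}$$
By the Bonferroni inequalities, it suffices to prove for each $k$ that
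$$\sum_IE\Big\{Y_m\prod_{i\in I}\psi(V_i)\Big\}\to y\Big(\int\psi\Big)^k,$$
where $I$ runs over ordered $k$-tuples of distinct indices. Note that $V_i\le M$ forces $|Z_i|\le C/m$.

Choose $K$ with $k\varrho_K\le(1-\varrho_1)/2$, and join indices at distance at most $K$. There are $O(m^n)$ tuples with $n<k$ connected components. For such a tuple, select one index from each component and one further index. Their correlation matrix has eigenvalues at least $(1-\varrho_1)/2$, by diagonal dominance. The tuple thus contributes $O(m^{-n-1})$, and all these tuples are negligible.

Each remaining tuple contributes $O(m^{-k})$, so we may discard $o(m^k)$ of them. By Markov's inequality, we may keep only tuples whose indices are more than $\sqrt m$ apart and satisfy
$$|\mu_i|\le Q_m^{1/4},\qquad \sum_{j:\,|j-i|\le\sqrt m}q_j\le m^{-1/4}\qquad(i\in I).$$
For these tuples, $E\prod_{i\in I}\psi(V_i)=\{1+o(1)\}(\int\psi/m)^k$ uniformly. It remains to show that conditioning on $Z_I=x$, with $\|x\|\le C/m$, changes $EY_m$ by $o(1)$ uniformly.

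The conditional law is that of $Z^*=Z+\boldsymbol R_{\cdot I}\boldsymbol R_{II}^{-1}(x-Z_I)$. With probability tending to one, $\|Z_I\|\le\sqrt z$, and we work on this event.

A coordinate within distance $\sqrt m$ of $I$ moves by at most $C\sqrt z$. The hazard bound gives
$$P\{|Z_j|\ge z(M)-C\sqrt z\}\le q_j\exp\{O(z^{3/2})\}=q_jm^{o(1)} .$$
These probabilities sum to $o(1)$ over such coordinates. So, with probability tending to one, their factors in $Y_m$ equal one both before and after the move.

Every other coordinate moves by $o(1/z)$, by (A2). Its factor can change only if $U_j\le2M$, and then $U_j$ changes by $o(1)$. There are $O_P(1)$ such coordinates, and $g$ is uniformly continuous. This proves (11).

*Step 5. Conclusion.* Put $A_M=\sum_i(U_i^{-1}-M^{-1})_+$ and $A'_M=\sum_i(V_i^{-1}-M^{-1})_+$. Apply (11) with
$$g(v)=e^{-s(1/v-1/M)_+},\qquad 1-\psi(v)=e^{-s'(1/v-1/M)_+},\qquad s,s'>0 .$$
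Then $(A_M,A'_M)$ converges in law to the corresponding sums over two independent Poisson processes, with mean functions $v+H(v)$ and $v$. After adding $1-\log M$, these sums converge as $M\to\infty$ to $L+S-\delta$ and $L'$, where $L'$ is an independent copy of $L$.

We have $\sum_iU_i^{-1}=A_M+W_M$ and $\sum_iV_i^{-1}=A'_M+W'_M$. By Lemma 4 and (8), the variables
$$W_M-1-\log(m/M)-\delta\qquad\text{and}\qquad W'_M-1-\log(m/M)$$
tend to zero in mean square when $m\to\infty$ and then $M\to\infty$. Hence
$$\Big(\sum_iU_i^{-1}-\log m,\ \sum_iV_i^{-1}-\log m\Big)\Rightarrow(L+S,\ L').$$

For any bounded $h$, the mean of $m^{-1}\sum_ih(p_i)$ is $\int h+O(\sqrt{Q_m})$. Its variance is at most $Cm^{-2}\sum_{i,j}|\rho_{ij}|\to0$. So the last term of (7) vanishes in the limit. Finally, (1) shows that $L-L'$ has characteristic function $e^{-\pi|\omega|}$, so it is distributed as $\pi\mathcal C$. This proves (b). When $\boldsymbol\mu=\boldsymbol0$, we have $D=0$ and $J=\emptyset$, so $S=0$. ∎

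### Proof of Corollary 2

For a signal coordinate, $q_i=\lambda/n$. Hence $c_i\sim\sqrt{2\nu\log m}$ and $a_i\to\sqrt\nu$. Thus $J$ is eventually empty, and $\Pi$ is a mass $\lambda$ at $\sqrt\nu$. By Lemma 3(ii), $\Lambda_m(v)-\min(v,m)\le Cv^{1-b/2}$ for some $b>0$ and all $v\ge1$. Dominated convergence gives $D=\int_1^\infty H(v)v^{-2}dv$, so $\delta=0$. ∎

### Proof of Theorem 3

Write $t=t_\alpha$ and $u=u_\alpha$, so that $F(t)=e^{-u}$. By Theorem 2 and a subsequence argument, it suffices to prove that
$$P(L+S\le t)\le F(t)\,e^{-H(u)} \tag{12}$$
for all $(\delta,\Pi)$, with strict inequality when $\Pi(0,1)>0$.

Let $Y$ have the law of $t-L$ given $L<t$. Put $G(x)=P(Y>x)=F(t-x)/F(t)$. Lemma 2(i) gives $G(x+x')\le G(x)G(x')$ for $x,x'\ge0$. The exponential formula for Poisson processes now yields
$$\frac{P(L+S\le t)}{F(t)}=EG(S)\le E\prod_kG(1/\zeta_k)=\exp\Big\{-\int P(Y\le1/v)\,dH(v)\Big\}=\exp\Big\{-\int EY^{-a}\,\Pi(da)\Big\}.$$
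For $a>0$, Jensen's inequality and Lemma 2(ii) give $EY^{-a}\ge e^{-aE\log Y}>u^a$. For $a=0$ both sides equal one. This proves (12) and its strict form. Corollary 2 gives the last assertion of the theorem. ∎

### Proof of Theorem 4

Put $a=\sqrt\nu$. By Corollary 2 and (2), $S$ is distributed as $\lambda^{1/a}S_1$, where $S_1$ is a fixed positive stable variable. Choose $x$ with $P(S_1\le x)\ge1/2$. For large $\lambda$,
$$1-\lim\beta_{\rm CCT}\ge\tfrac12P\{\mathcal C\le\cot(\pi\alpha)-\lambda^{1/a}x/\pi\}\ge\lambda^{-1/a}/C .$$
On the other hand, $1-\lim\beta_{\rm MINP}=(1-\alpha)\exp(-\lambda u_\alpha^a)$, which is smaller for large $\lambda$. The other inequality is part of Theorem 3. ∎

### Proof of Theorem 5

Positivity follows from Theorem 4. Now let $\alpha\to0$, and write
$$u=u_\alpha\sim\alpha,\qquad \ell=\log(1/\alpha),\qquad \tau=\pi u\cot(\pi\alpha)\to1,\qquad \tilde S=uS .$$
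Let $\lambda$, $\theta$ and $k$ be as in Lemma 5. In case (b) of Theorem 2, the limiting type II errors of the CCT and the MINP are
$$B=P(\tilde S+\pi u\,\mathcal C\le\tau)\qquad\text{and}\qquad B_0=(1-\alpha)e^{-\lambda}.$$
Case (a) contributes no loss. For the upper bound we may take $\delta=0$, since this only increases $B$.

*Step 1. Upper bound when $\theta\le1/2$.* The Cauchy density is the Poisson kernel of the upper half-plane. Applying this to the function $w\mapsto w^\theta$ gives
$$E(\cot\pi\alpha-\mathcal C)_+^\theta=(\sin\pi\alpha)^{-\theta}\,\frac{\sin\{\theta\pi(1-\alpha)\}}{\sin\theta\pi},$$
read as $1-\alpha$ at $\theta=0$. By Lemma 5,
$$\frac B{B_0}\le k(\theta)\Big(\frac{\pi u}{\sin\pi\alpha}\Big)^\theta\frac{\sin\{\theta\pi(1-\alpha)\}}{(1-\alpha)\sin\theta\pi}\le\exp(-\theta^2/C+C\alpha\theta).$$
Here we used that $\log k$ has value and derivative zero at the origin, and a strictly negative second derivative. Hence $B-B_0\le C\alpha^2$.

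*Step 2. Upper bound when $\theta>1/2$.* By concavity of $\log k$, there are constants $x_0>1$ and $c_0>0$ with $k(\theta)x_0^\theta\le1-c_0$ for all $\theta>1/2$. For $x>\tau$ we have $P(\pi u\,\mathcal C\le\tau-x)\le u/(x-\tau)$. Lemma 5 therefore gives, for small $\alpha$,
$$B-B_0\le-(c_0-\alpha)e^{-\lambda}+uE\{(\tilde S-\tau)^{-1};\ \tilde S>x_0\}.$$
The expectation is bounded. So $B>B_0$ forces $e^{-\lambda}\le C\alpha$, that is, $\lambda\ge\ell-C$. Assume this from now on.

Fix $A>x_0$. Since $\sup_\theta k(\theta)A^\theta<\infty$, Lemma 5 gives $P(\tilde S\le A)\le C_A\alpha$. Thus
$$B-B_0\le C_A\alpha^2+u\,\frac{A+1}{A-\tau}\,E\frac1{1+\tilde S}. \tag{13}$$
By (2),
$$E\frac1{1+\tilde S}\le\int_0^\infty e^{-s-\lambda\varphi_*(s)}\,ds,\qquad \varphi_*(s)=\inf_{0\le a<1}\Gamma(1-a)s^a .$$
With $b=1-a$ and $T=\log(1/s)$, we have $\Gamma(1-a)s^a=s\,\Gamma(1+b)\,b^{-1}e^{bT}$. Now $b^{-1}e^{bT}\ge eT$, with equality at $b=1/T$, and values of $b$ bounded away from zero give exponential growth in $T$. Hence $\varphi_*(s)\sim es\log(1/s)$ as $s\to0$.

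Split the integral at $s=\lambda^{-1+\epsilon}$. For large $\lambda$, the lower part is at most $\{(1-\epsilon)^2e\lambda\log\lambda\}^{-1}$. The upper part is at most $\exp(-\lambda^\epsilon)$, since $\varphi_*$ is nondecreasing. Insert these bounds in (13) and use $\lambda\ge\ell-C$. Letting $\epsilon\to0$ and $A\to\infty$ after $\alpha\to0$, we obtain, together with Step 1,
$$\Delta(\alpha)\le\{1+o(1)\}\frac{\alpha}{e\ell\log\ell}.$$

*Step 3. Lower bound.* Take $\lambda=\ell+2\log\ell$ and $a=1-1/\log\lambda$, and use the alternatives $\boldsymbol\mu(a^2,\lambda u^{-a})$ of Corollary 2. Then $H(u)=\lambda$ and $B_0\le\alpha/\ell^2$. For small $\alpha$, we have $\tau>0$ and $\pi u\le1$. Since $\arctan y\ge y/(1+y)$,
$$B\ge\frac1\pi E\arctan\frac{\pi u}{\tilde S}\ge uE\frac1{1+\tilde S}=u\int_0^\infty\exp\{-s-\lambda\Gamma(1-a)s^a\}\,ds .$$
Rescale $s$ by $\{\lambda\Gamma(1-a)\}^{-1/a}$, which is asymptotic to $(e\lambda\log\lambda)^{-1}$. As $a\to1$, Fatou's lemma gives $B\ge\{1-o(1)\}\alpha/(e\ell\log\ell)$. The term $B_0$ is of smaller order, and the proof is complete. ∎
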